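# Profiling and Hold-Up with Repeated Offers

Claude

*Autonomous unpublished manuscript*

**Abstract.** A buyer with privately known investment costs chooses among finitely many positive valuations. The seller observes a signal about those costs (a profile) and may revise her price after every rejection. Both players discount by $\delta$. If the signal is disclosed to the buyer before bargaining, every equilibrium is within an explicit $O(1-\delta)$ of the first best, uniformly over profiles and cost distributions. If the signal is secret and costs have no mass points, every feasible, individually rational payoff pair is within $O(1-\delta)$ of a perfect Bayesian equilibrium payoff under some profile. In the binary model of Nguyen and Tan (2026), secret profiles can approach the first best exactly when $\delta$ is at least the largest ratio of cost to gain. With finitely many types, each having one investment of privately known cost and value, we find the limit prices under every disclosed profile.

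## 1 Introduction

Data about a buyer help a seller capture what his investments create, and can therefore discourage those investments. Bergemann, Brooks and Morris (2015) found all the payoffs that such data can generate when valuations are given. Nguyen and Tan (2026) (hereafter NT) let the buyer make a binary investment at a private cost, about which the seller observes a signal. They show that no profile attains the first best, and that along the Pareto frontier the buyer gains only if investment falls. Their policy lesson concerns which buyers should be profiled accurately.

The seller in NT cannot commit to a price before the buyer invests, but she can commit to walk away after one rejection. A vendor negotiating with a business customer can seldom do so. We let her keep making offers, with common discount factor $\delta$. We also allow any finite set of positive valuations and any distribution of cost functions on that set. The buyer may thus have private information about his costs, his initial valuation and the value he can create, and returns may increase or diminish.

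In this setting, efficiency can be guaranteed without restricting the accuracy of the profile. It is enough that the buyer sees his signal before bargaining begins. Theorem 1 shows that, under disclosure, every equilibrium under every profile loses at most
$$\frac{(1-\delta)H\gamma}{H-\delta\gamma}$$
relative to the first best, where $H$ is the highest valuation and $\gamma$ is the range of valuations. The bound is asymptotically sharp as $\delta\to1$.

Secrecy removes this guarantee. If costs have no mass points, a secret profile can reproduce a binding personalized contract, even a wasteful one, provided that the contract pays the seller slightly more than the lowest valuation. Theorem 2 shows that the payoffs attainable in perfect Bayesian equilibrium then converge to the whole triangle of feasible, individually rational payoffs. Under disclosure, the limit set in NT's binary model is a segment of the first-best line. A ban on profiling attains the buyer's end of it and increasingly fine profiles approach the seller's end. Both policies are Pareto dominated when there is only one offer.

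Offers need not be very frequent to overturn NT's trade-off. In their binary model, secret profiles can approach the first best if and only if $\delta\ge\bar c/\gamma$, where $\bar c$ is the highest cost. The entire Pareto frontier is then first best, up to closure (Proposition 3).

Finally, NT ask what happens when the buyer privately knows the value of his investment. For finitely many types with one investment each, Theorem 3 gives the limit prices under every disclosed profile. If every type can generate every signal, these prices are the same as under a ban, however accurate the profile is.

**Related Literature.** The closest result is Gul (2001). He shows that hidden investment and frequent offers yield the first best when the cost function is commonly known and the seller has no signal. Theorem 1 builds on his insight that fast agreement makes the buyer the residual claimant. It adds arbitrary private information, arbitrary profiles and a sharp rate. Its proof combines an imitation argument familiar from Rogerson (1992) with a quantitative form of the acceleration argument behind the Coase conjecture (Fudenberg, Levine and Tirole, 1985; Gul, Sonnenschein and Wilson, 1986; Ausubel and Deneckere, 1989).

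Feinberg and Skrzypacz (2005) show, for fixed valuations, that private seller beliefs can cause delay. Disciplining a seller through the buyer's off-path beliefs is a known device (Ausubel and Deneckere, 1993; Kartik and Zhong, 2025). Here the seller type that supports those beliefs must itself arise from equilibrium investment. Lau (2008), Nguyen and Tan (2019), Condorelli and Szentes (2020) and Krähmer (2024) study information in hold-up problems without private information before investment. Whitmeyer (2026) also studies how rare low valuations interact with frequent offers, with many goods and no investment.

## 2 Model

**Primitives.** A seller (she) can supply one unit to a buyer (he) at no cost. Both are risk neutral. The buyer chooses his valuation from a finite set $V$ with lowest element $L>0$ and highest element $H>L$. Let $\gamma:=H-L$. His private type is a cost function $c:V\to\mathbb R_+$ with $c(L)=0$, drawn from an arbitrary distribution $F$. Options costing more than $\gamma$ are never chosen, so types may differ in the valuations they can reach. Define
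$$S(c):=\max_{v\in V}\{v-c(v)\},\qquad W^*:=\mathbb E[S(c)],\qquad \underline S:=\operatorname{ess\,inf}S(c).$$
Thus $W^*$ is the first-best surplus. Some results use the following condition.

**Assumption 1.** *For each $v>L$, the cost $c(v)$ has no mass point.*

The *binary model* is NT's: $V=\{L,H\}$, and $c:=c(H)$ has a positive continuous density on $[\underline c,\bar c]\subset(0,\gamma)$. It satisfies Assumption 1 and has $\underline S=H-\bar c$.

**Profiling.** A profile has finitely many signals, each of positive probability. Type $c$ generates signal $s$ with probability $\pi_s(c)$, whatever his investment. The profile is *disclosed* if the buyer sees $s$ after investing and before bargaining. It is *secret* if he never sees $s$. In both regimes $\pi$ is commonly known.

**Timing.** The buyer learns $c$ and privately chooses $v$. The seller observes $s$. At dates $t=0,1,\dots$ she offers a nonnegative price, until one is accepted. Trade at date $T$ and price $p$ gives the buyer $\delta^T(v-p)-c(v)$ and the seller $\delta^Tp$, where $\delta\in(0,1)$ and $\delta^\infty=0$. NT's game corresponds to $\delta=0$, where disclosure is irrelevant.

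**Equilibrium.** We use perfect Bayesian equilibrium. Strategies are sequentially rational, beliefs follow Bayes' rule whenever possible, and players do not update on their own moves. Under disclosure, play after $s$ is an equilibrium of the bargaining game whose prior is the distribution of $v$ given $s$, with the seller's beliefs confined to the support of that prior. Under secrecy, the buyer's beliefs are confined to signals that his type can generate.

A pair $(u_B,u_S)$ is *attainable* in a regime if some profile and equilibrium give these expected payoffs. By Lemma 3 in Appendix A, every attainable pair lies in
$$\mathcal T:=\{(u_B,u_S):u_B\ge0,\ u_S\ge L,\ u_B+u_S\le W^*\}.$$
By Lemma 5, every disclosed profile has an equilibrium.

## 3 Main Results

### 3.1 Attainable Payoffs

We begin with two bounds. The first holds in both regimes and controls the entire welfare loss by the delay in trade.

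**Lemma 1.** *In every equilibrium, $u_B+u_S\ge W^*-H(1-\mathbb E[\delta^T])$.*

*Proof.* Suppose type $c$ chooses $v$, and let $q$ be the expectation of $\delta^T$ given $(c,v)$. He could choose $v'$ and keep the same acceptance rule. This would change neither $q$ nor his expected payment. Hence
$$qv-c(v)\ge qv'-c(v')\qquad\text{for all }v'\in V.\tag{1}$$
The left side is the surplus he generates. At an efficient $v'$, the right side is at least $S(c)-(1-q)H$. Take expectations. ∎

The second bound concerns delay under disclosure. The Coase conjecture for a fixed prior is not enough, because investment makes the prior depend on $\delta$. We need a bound that holds for all priors at once.

Let $\mu$ be a distribution on $V$. Rank buyers from the bottom, setting $f(m):=\min\{v:\mu([0,v])>m\}$ for $m<1$ and letting $f(1)$ be the top of the support. We use the following description of bargaining (Fudenberg, Levine and Tirole, 1985; Gul, Sonnenschein and Wilson, 1986, Theorem 1; see also Ausubel, Cramton and Deneckere, 2002, Section 3.1). It applies because $f$ is positive and constant near $0$.

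**Fact.** *There is a unique pair $(P,R)$ on $[0,1]$, with $P$ nondecreasing and right-continuous and $R$ continuous, such that*
$$R(m)=\max_{0\le y\le m}\{(m-y)P(y)+\delta R(y)\},\tag{2}$$
$$P(m)=(1-\delta)f(m)+\delta P(g(m)),\tag{3}$$
*where $g(m)$ is the largest maximizer in (2). The equilibrium paths are exactly the following. The mass remaining at date $0$ is $m_0=1$; $m_1$ is a possibly random maximizer at $m_0$; $m_{t+1}=g(m_t)$ for $t\ge1$; and the date-$t$ offer is $p_t=P(m_{t+1})$. Each such path arises in an equilibrium where rank $m$ accepts exactly the offers $p\le P(m)$.*

The equations give $L\le f(0)=P(0)\le P\le H$ and $R(m)\ge Lm$. They also give
$$0\le P(m)-P(g(m))=(1-\delta)\big[f(m)-P(g(m))\big]\le(1-\delta)\gamma,\tag{4}$$
so the price falls by at most $(1-\delta)\gamma$ per period.

**Lemma 2.** *Every maximizer $y$ in (2) satisfies $y\le(\gamma/H)m$. Hence, under disclosure, $\Pr(T\ge t)\le(\gamma/H)^t$ and $\mathbb E[T]\le\gamma/L$, conditional on any signal and equilibrium first offer.*

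*Proof.* At $m$, the seller could skip a step and move directly to $g(y)$. This yields
$$(m-g(y))P(g(y))+\delta R(g(y))=(m-y)P(g(y))+R(y).$$
Since $y$ is optimal,
$$(m-y)\big[P(y)-P(g(y))\big]\ge(1-\delta)R(y)\ge(1-\delta)Ly.$$
By (4), $(m-y)\gamma\ge Ly$, which is the first claim. The others follow by iteration and summation. ∎

Both the gain from screening and the cost of waiting are proportional to $1-\delta$, so this factor cancels. Every offer is accepted with probability at least $L/H$, whatever the seller has learned. It follows that
$$1-\mathbb E[\delta^T]=(1-\delta)\sum_{t\ge1}\delta^{t-1}\Pr(T\ge t)\le\frac{(1-\delta)\gamma}{H-\delta\gamma}.$$
Together with Lemma 1, this proves the inequality in our first theorem. Sharpness is proved in Appendix B.

**Theorem 1.** *For every $F$, every disclosed profile and every equilibrium,*
$$u_B+u_S\ \ge\ W^*-\frac{(1-\delta)H\gamma}{H-\delta\gamma}.$$
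*The supremum of the loss over all $F$, disclosed profiles and equilibria, divided by $1-\delta$, converges to $H\gamma/L$ as $\delta\to1$.*

The bound does not depend on the number of investment options or on the dimension of private information. The next theorem describes how surplus can be divided, and what happens without disclosure.

**Theorem 2.** *Suppose Assumption 1 holds.*

*(i) Every point of $\mathcal T$ is within $7(1-\delta)H$, in each coordinate, of a pair attainable under secrecy. The attainable set under secrecy therefore converges to $\mathcal T$ as $\delta\to1$.*

*(ii) Every point of*
$$\mathcal E:=\{(u_B,u_S):u_B+u_S=W^*,\ \underline S\le u_S\le W^*\}$$
*is a limit, as $\delta\to1$, of pairs attainable under disclosure. If $\underline S=L$, or if the model is binary, there are no other limit points, even when the profile varies with $\delta$.*

The condition $\underline S=L$ says that some types gain arbitrarily little from investing. We now compare three policies.

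**Ban on profiling.** Without a signal, the limit payoffs are $(W^*-\underline S,\underline S)$, by Proposition 1 below. The price leaves nothing to the type with the least surplus. In both cases of Theorem 2(ii), a ban is therefore asymptotically buyer-optimal among disclosed profiles. In NT's game it is Pareto dominated.

**Fine profiling.** A disclosed profile that reveals $S(c)$ up to a small error gives the seller almost $W^*$ in the limit. In NT's game, perfect knowledge of the type gives her only $L$.

**A right of access.** A rule that lets the buyer see his signal guarantees approximate efficiency when offers are frequent. The regulator needs to know neither $F$ nor $\pi$. Without the rule, some profiles have equilibria near $(0,L)$, where all gains from investment are lost.

### 3.2 Attaining the Payoffs

Theorem 2 rests on two constructions. Under disclosure, partitions are enough.

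**Proposition 1.** *Fix a disclosed profile that reveals the cell $C(c)$ of a finite partition of types. Let $\underline S_C$ be the essential infimum of $S$ on $C$. Along any equilibria with $\delta\to1$, the expected first offer in $C$ converges to $\underline S_C$, and $u_B\to\mathbb E[S(c)-\underline S_{C(c)}]$.*

Under secrecy, we imitate contracts. A *contract* $(\tau,p)$ entitles the buyer to purchase at price $p$ from date $\tau$ on. Let
$$L_\delta:=(1-\delta)H+\delta L=H-\delta\gamma.$$
This is the most that any buyer will pay if he expects the price $L$ next period.

**Proposition 2.** *Suppose Assumption 1 holds. Fix $\delta$, a number $e>0$ and a set $A$ of types with positive probability. Measurably assign to each $c\notin A$ a contract from a finite list, such that*
$$\delta^\tau p\ge L_\delta\qquad\text{and}\qquad\max_v\{\delta^\tau(v-p)-c(v)\}\ge e.\tag{5}$$
*For all small $\zeta>0$, there are a secret profile and an equilibrium in which each $c\notin A$ buys at date $\tau$ and price $p$ with probability $1-\zeta$, and immediately at price $L$ otherwise. The seller earns at least $L\,F(A)$ from the types in $A$.*

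The construction uses a rare signal after which the seller is almost sure that the buyer has not invested. If she departs from a contract, the buyer concludes that she saw this signal and waits for the price $L$. The set $A$ supplies the noninvestors who make such a signal possible.

#### Proof of Proposition 2.

**Noninvestors.** For a vector $U=(U(v))_{v\in V}$ of gross bargaining payoffs with $U(L)=0$, let
$$\eta(c,U):=\min\Big\{\tfrac12,\ \tfrac1\gamma\min_{v>L}\big(c(v)-U(v)\big)^+\Big\}.$$
Apply Lemma 5(iii) with weights $1-\eta$. It gives $U$ and investment choices on $A$ with two properties. Each type maximizes $U(v)-c(v)$. And $U$ comes from a bargaining equilibrium for the distribution $\mu$ of valuations on $A$, with types weighted by $1-\eta(c,U)$.

The lowest valuation in the support of $\mu$ earns zero in bargaining. By Assumption 1, higher valuations than $L$ almost surely have positive cost, so this lowest valuation is $L$. By Assumption 1 again, almost every type choosing $L$ strictly prefers it. Hence $\omega:=\int_A\eta(c,U)\,dF>0$.

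**Signals and offers.** A type in $A$ generates signal $s_L$ with probability $\eta(c,U)$, and signal $s_A$ otherwise. A type outside $A$ generates $s_L$ with probability $\zeta$, and a signal naming his contract otherwise.

After $s_L$, the seller always offers $L$. After $s_A$, she follows the bargaining equilibrium for $\mu$. After signal $(\tau,p)$, she follows the *contract path*: she offers $H+1$ before date $\tau$ and $p$ from then on. If she has left that path, she best responds to the acceptance rule given below. This is a finite-state problem, with a solution that uses only offers of at least $L$.

**Buyer optimality.** Types in $A$ invest as above and follow the bargaining equilibrium for $\mu$. Those with $\eta=0$ know that the signal is $s_A$, so this is optimal. Those with $\eta>0$ choose $L$ and accept exactly the offers $p\le L$. That acceptance rule is optimal under any belief. Even if told the signal, such a type would earn from $v>L$ at most
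$$(1-\eta)U(v)+\eta(v-L)-c(v)\le U(v)+\eta\gamma-c(v)\le0.$$
After such a deviation, let him best respond to his beliefs.

A type outside $A$ believes the contract signal as long as all offers match his contract path. This follows Bayes' rule, since that path does not start at $L$. He then accepts if and only if $t\ge\tau$ and $v\ge p$. After any other history he believes $s_L$, and accepts exactly the offers of at most $(1-\delta)v+\delta L$. Both rules are optimal given his beliefs. He chooses $v$ to maximize
$$(1-\zeta)\delta^\tau(v-p)^++\zeta(v-L)-c(v).$$
By (5) the maximum is at least $e$, while any $v\le p$ yields at most $\zeta\gamma$. So he chooses $v>p$ when $\zeta<e/\gamma$.

**Seller optimality.** After $s_A$, she faces exactly the bargaining game with prior $\mu$ and earns at least $L$.

After a contract signal, staying on the path is worth at least $\delta^\tau p\ge L_\delta$ at every date. If $p$ is unexpectedly rejected, she keeps her belief, so this remains true. Once she leaves the path, no price above $L_\delta$ is ever accepted. She therefore stays on it.

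After $s_L$, let $x\le\zeta/\omega$ be her probability that $v>L$. An offer of $L$ is accepted by everyone. Any strategy that starts above $L$ yields at most $xH+\delta(1-x)L$, which is at most $L$ when $\zeta\le\omega(1-\delta)L/H$. Rejection of an offer above $L$ cannot raise $x$. After rejection of any other offer, let her believe $v=L$. Offering $L$ is thus always optimal. ∎

## 4 The Critical Discount Factor

We now fix $\delta$ and return to the binary model. NT's analysis rests on the *hold-up risk constraint* $u_S\ge xH$, where $x$ is the probability of investment. With repeated offers, the seller cannot be sure that $H$ will be accepted. By Lemma 3, she can still offer just below $L_\delta$ and then just below $L$. Thus
$$u_S\ \ge\ xL_\delta+\delta(1-x)L\ =\ \delta L+(1-\delta)xH.\tag{6}$$

Consider one more investor, with cost $c$. He raises this guarantee by $(1-\delta)H$. By (1), a noninvestor has $q\le c/\gamma$ and generates surplus at most $cL/\gamma$, which falls short of $H-c$ by $(1-c/\gamma)H$. At $\delta=0$ the rise in the guarantee is the larger amount, and this is NT's trade-off. The ranking reverses when $\delta>c/\gamma$.

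**Proposition 3.** *Consider secret profiles in the binary model.*

*(i) If $\delta\ge\bar c/\gamma$, the Pareto frontier of the closure of the attainable set is*
$$\{(u_B,u_S):u_B+u_S=W^*,\ H-\delta\gamma\le u_S\le W^*\}.$$

*(ii) If $\delta<\bar c/\gamma$, every attainable pair satisfies*
$$W^*-u_B-u_S\ \ge\ \frac{1-\bar c/\gamma}{1-\delta}\,\mathbb E[(c-\delta\gamma)^+]\ >\ 0.$$

For example, if investment costs at most half of what it creates, the trade-off has already disappeared at $\delta=1/2$.

## 5 Private Information about the Value of Investment

Which prices does a given disclosed profile produce? Suppose there are finitely many types $i$, each of positive probability. Type $i$ can stay at $L$ or reach $H_i$ at cost $c_i\in(0,H_i-L)$. His other options cost more than $\gamma$. Write $S_i:=H_i-c_i$. Fix a profile and let
$$h_s:=\min\{H_i:\pi_s(i)>0\}.$$

For $a\ge0$ and $h>L$, define
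$$\Phi(a,h):=h-h\exp\left(-\sqrt{2a+\log^2\frac h{h-L}}\right),\qquad\Phi(\infty,h):=h.$$
Equivalently, for finite $a$, $\Phi(a,h)$ is the price $p$ at which
$$\int_L^p\frac1{h-z}\log\frac h{h-z}\,dz=a.$$
So $\Phi$ rises strictly from $L$ to $h$ as $a$ increases. It is strictly increasing in $h$ when $a>0$.

Consider the following *ascending procedure*. Start every signal at level $a_s=0$, with price $\Phi(a_s,h_s)$. Raise all unfrozen levels at the same speed. When the expected price of a type $i$ reaches $S_i$, freeze every signal that he can generate. Signals that are never frozen receive level $\infty$. This is the progressive-filling rule for max-min fair allocation in networks (Bertsekas and Gallager, 1992).

**Theorem 3.** *In this finite-type model, fix any disclosed profile. Along any equilibria with $\delta\to1$, the first offer after signal $s$ converges to $\Phi(a_s,h_s)$, where $a_s$ is given by the ascending procedure.*

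Almost every buyer invests, and prices are held down by the few who do not. The level $a_s$ is the limit of $-(1-\delta)\log\Pr(v=L\mid s)$. On this scale, each signal inherits the level of the type most likely not to invest, among those who can generate it.

Two consequences follow. First, if every type can generate every signal, all signals freeze together at the price $\min_iS_i$. Any fixed amount of full-support noise then has the same limit effect as a ban.

Second, private information about value can let profiling help the buyer. Take two types with $S_1<S_2$ and $H_1>H_2$. Let type 1 generate each of two signals with positive probability, and let type 2 generate only the second. Both signals freeze when type 1's expected price reaches $S_1$. The second signal has the lower $h_s$, so its price is below $S_1$. Type 1 pays the same on average as under a ban, and type 2 pays strictly less.

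## 6 Concluding Remarks

The conflict that NT identify between buyer welfare and investment depends on the seller's ability to make a final offer. With frequent offers, disclosing the profile guarantees approximate efficiency, while a secret profile can support almost any feasible, individually rational payoff.

The results have limits. Valuations are bounded above the seller's cost, and the data concern the buyer's characteristics and not his investment. The constructions under secrecy use off-path beliefs that stronger refinements may exclude. The prices in Theorem 3 depend on exponentially rare noninvestment, although the guarantee in Theorem 1 does not. Finally, outside the two cases in Theorem 2(ii), we have not determined the seller's lowest limit payoff under disclosure.

## A Appendix: Supporting Results

**Lemma 3.** *In either regime, the seller never offers less than $L$, and a buyer with valuation $v$ accepts every offer below $(1-\delta)v+\delta L$. Every attainable pair lies in $\mathcal T$.*

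*Proof.* Let $\underline p$ be the largest number in $[0,L]$ such that, at every information set, the seller almost surely offers at least $\underline p$. Rejection is worth at most $\delta(v-\underline p)$, so valuation $v$ accepts any offer below $(1-\delta)v+\delta\underline p$. An offer below $(1-\delta)L+\delta\underline p$ is therefore accepted by everyone, and could profitably be raised. Maximality gives $\underline p\ge(1-\delta)L+\delta\underline p$, so $\underline p=L$. Offering just below $L$ shows that $u_S\ge L$. The other two inequalities defining $\mathcal T$ are immediate. ∎

We also use a monotonicity property of (2):

**(M)** If $y$ and $y'$ are maximizers at $m$ and $m'<m$, then $P(y)\ge P(y')$.

This is clear if $y\ge y'$. Otherwise both choices are feasible at both states, and adding the two optimality inequalities gives $(m-m')(P(y)-P(y'))\ge0$.

The next lemma records the classical two-valuation solution (see Hart, 1989).

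**Lemma 4.** *Suppose the valuation is $L$ with probability $\ell\in(0,1)$ and $h$ otherwise. Let $r_n:=h-\delta^n(h-L)$, $M_0:=1$, and for $n\ge1$*
$$M_n-M_{n-1}=d_n:=\frac L{h-L}\Big(\frac h{h-L}\Big)^{n-1}\delta^{-n(n-1)/2}.$$
*Then $P=L$ on $[0,\ell)$ and $P=r_{n+1}$ on $[\ell M_n,\ell M_{n+1})$. The equilibrium first offers are the $r_n$ with $M_n\le1/\ell\le M_{n+1}$. After $r_n$, the mass remaining at date $t\in\{1,\dots,n\}$ is $\ell M_{n-t}$, and valuation $h$ earns $h-r_n$. For $n\ge1$,*
$$d_n\le M_n\le\frac hL\,d_n,\qquad M_n\ge\frac h{h-L}\,M_{n-1}.\tag{7}$$

*Proof.* Measure mass in units of $\ell$. Set $C_n:=hM_n-\delta^n(h-L)M_{n+1}$, so that $C_0=0$. The identity $\delta^{n+1}(h-L)d_{n+2}=hd_{n+1}$ gives
$$C_{n+1}-C_n=(r_{n+1}-r_n)M_{n+1},\qquad C_{n+1}=(1-\delta)hM_n+\delta C_n.$$
Let $R(m):=\max_n\{r_nm-C_n\}$. By the first equation, line $n\ge1$ is highest exactly on $[M_n,M_{n+1}]$, and line $0$ on $[0,M_1]$.

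On each step of the proposed $P$, the objective in (2) is strictly decreasing in $y$. Only $y\in\{0,M_0,M_1,\dots\}$ can therefore be optimal. The choice $y=0$ gives line $0$. By the second equation, $y=M_n$ gives line $n+1$. This verifies (2) and identifies the maximizers. Equation (3) follows from $r_{n+1}=(1-\delta)h+\delta r_n$, which also makes valuation $h$ indifferent along the path.

Finally, $M_1=(h/L)d_1$ and $d_n\le\frac{h-L}hd_{n+1}$. Induction gives $M_n\le(h/L)d_n$, and the rest of (7) follows. ∎

For a prior $\mu$, let $\Gamma(\mu)$ be the set of vectors $U(v)=\mathbb E\max_t\delta^t(v-p_t)^+$, $v\in V$, generated by its bargaining equilibria. These include the payoffs of valuations outside the support of $\mu$.

**Lemma 5.** *(i) $\Gamma$ has nonempty convex values and a closed graph.*

*(ii) Every disclosed profile has an equilibrium.*

*(iii) Let $F(A)>0$, and let $w(c,U)\in[\frac12,1]$ be measurable in $c$ and continuous in $U$. There are $U$ and mixed choices $\sigma(c)$ maximizing $U(v)-c(v)$ such that $U\in\Gamma(\mu)$, where $\mu$ is proportional to $\int_Aw(c,U)\sigma(c)\,dF$.*

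*Proof.* (i) By the Fact, $\Gamma(\mu)$ is the convex hull of the payoff vectors from pure first offers. It suffices to show that a limit of pure equilibrium price paths is an equilibrium price path.

Let $\mu^k\to\mu$, with solutions $(P^k,R^k)$. By Lemma 2, each $R^k$ is locally a maximum of affine functions with slopes in $[L,H]$, so it is $H$-Lipschitz. Along a subsequence, $R^k\to R$ uniformly. Also $P^k\to P$ at the continuity points of some nondecreasing right-continuous $P$. If $y^k\to y<1$, monotonicity gives
$$\limsup P^k(y^k)\le P(y),\qquad\limsup f^k(y^k)\le f(y).\tag{8}$$

Passing to the limit at continuity points and using right-continuity, we get $R(m)\ge(m-y)P(y)+\delta R(y)$ for all $y\le m$. Now let $y^k\to y$ be maximizers at $m^k\to m>0$. Lemma 2 gives $y<m$. By (8),
$$y\text{ attains }R(m)\qquad\text{and}\qquad P^k(y^k)\to P(y).\tag{9}$$
Hence (2) holds. By (M), all maximizers at $m$ give the same price, except at countably many $m$. By (9), equation (3) therefore passes to the limit outside a countable set. The function $P\circ g$ is nondecreasing and upper semicontinuous, hence right-continuous. So (3) holds on $[0,1)$. Defining $P(1)$ by (3) does not affect (2). Thus $(P,R)$ is the solution for $\mu$.

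Take a further subsequence along which $m_t^k\to m_t$ and $p_t^k\to p_t$ for all $t$. By (9), $m_1$ is a maximizer at $1$ and $p_0=P(m_1)$. Suppose $p_{t-1}=P(m_t)$. We have $p_t\le P(m_{t+1})\le P(g(m_t))$ by (8) and (9); when $m_t=0$ the second inequality is trivial. Take limits in
$$p^k_{t-1}=(1-\delta)f^k(m^k_t)+\delta p^k_t$$
and compare with (3). By (8), we must have $p_t=P(m_{t+1})=P(g(m_t))$. Since both terms on the right of (3) are nondecreasing, $P(y)$ determines $P(g(y))$. So $(p_t)$ is the equilibrium price path that starts from $m_1$.

(ii) and (iii). Given vectors $U_s\in[0,\gamma]^V$ with $U_s(L)=0$, consider the tuples of posteriors generated by measurable mixed best responses. They form a nonempty convex set, with a closed graph in $(U_s)$ (Aumann, 1976). Combine this correspondence with $\Gamma$ and apply Kakutani's theorem. Part (iii) is the same argument with one signal and weights $w$. ∎

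## B Appendix: Omitted Proofs

### Proof of Theorem 1 (sharpness)

Fix $n$. Take a single type with $c(H)=\delta^n\gamma$, whose intermediate options cost more than $\gamma$. By Lemma 4, there is an equilibrium in which he stays at $L$ with probability $1/M_n$ and the first offer is $H-\delta^n\gamma$. Both of his choices generate surplus exactly $S(c)-(1-q)H$. The loss is therefore
$$H(1-\mathbb E[\delta^T])=(1-\delta)H\sum_{t=1}^n\delta^{t-1}\frac{M_{n-t}}{M_n}.$$
As $\delta\to1$, $M_j\to(H/\gamma)^j$. The loss divided by $1-\delta$ thus tends to $H\sum_{t=1}^n(\gamma/H)^t$. Letting $n\to\infty$ gives $H\gamma/L$, which matches the upper bound. ∎

### Proof of Proposition 1

Let $\bar p$ be the expected first offer in $C$. Each type can secure $S(c)-\bar p$ by investing efficiently and accepting at once. The types who choose the lowest valuation in the support earn nothing in bargaining, and they have positive probability. Hence $\bar p\ge\underline S_C$.

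By (4), a buyer who trades at $T$ has net payoff at most $S(c)-p_0+(1-\delta)\gamma T$. Average this over $D:=\{c\in C:S(c)\le\underline S_C+\varepsilon\}$. Since expected net payoffs are nonnegative, Lemma 2 gives
$$\bar p\le\underline S_C+\varepsilon+\frac{(1-\delta)\gamma^2}{L\,\Pr(D\mid C)}.$$
So $\bar p\to\underline S_C$. The same two payoff bounds, averaged over $C$, place the buyer's payoff within $(1-\delta)\gamma^2/L$ of $\mathbb E[S\mid C]-\bar p$. ∎

### Proof of Theorem 2

**Part (i).** Write the target as
$$u_B=\alpha(W^*-L),\qquad u_S=L+\beta(W^*-L),$$
with $\alpha,\beta\ge0$ and $\alpha+\beta\le1$. Give type $c$ the targets $t_B:=\alpha(S(c)-L)$ and $t_S:=L+\beta(S(c)-L)$. Let $e:=(1-\delta)H$. Let $A$ be the union of $\{S<L+2e\}$ and a set of probability in $(0,e/\gamma]$. Such a set exists because $F$ is atomless.

For $c\notin A$, let $w:=\max\{t_B+t_S,L+2e\}\le S(c)$ and $S(c,q):=\max_v\{qv-c(v)\}$. Let $\tau$ be the largest integer with $S(c,\delta^\tau)\ge w$. These dates are bounded, since $\delta^\tau H\ge L$. As $S(c,\cdot)$ is $H$-Lipschitz,
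$$0\le S(c,\delta^\tau)-t_B-t_S\le3e.$$
Among the numbers $L+e,L+2e,\dots$ not exceeding $w-e$, let $\rho$ be one closest to $t_S$. Then $|\rho-t_S|\le2e$. The contracts $(\tau,\rho/\delta^\tau)$ form a finite list and satisfy (5). They give the seller $\rho$ and the buyer $S(c,\delta^\tau)-\rho$, each within $5e$ of its target.

Apply Proposition 2. The buyer's payoff from $A$ and the seller's payoff from $A$ in excess of $L\,F(A)$ both lie in $[0,\int_A(S-L)\,dF]$, as do their targets. This integral is at most $2e\Pr(S<L+2e)+e$. The total error in each coordinate is thus at most $6e+\zeta\gamma\le7e$.

**Part (ii), attainability.** Pool the types with $S(c)\le b$, and divide the rest by intervals of $S$ of length at most $\varepsilon$. By Proposition 1, the limit buyer payoff is within $\varepsilon$ of $\mathbb E[(S-\underline S)\mathbf 1\{S\le b\}]$. Under Assumption 1, $S$ has no mass point above $L$. This expectation therefore moves continuously from $0$ to $W^*-\underline S$ as $b$ rises. Letting $\varepsilon\to0$ and using Theorem 1 gives all of $\mathcal E$.

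**Part (ii), converse.** By Theorem 1 and Lemma 3, every limit point is first best and lies in $\mathcal T$. This settles the case $\underline S=L$.

In the binary model, we must show that $\limsup u_B\le\bar c-\mathbb E[c]$. Let $\ell$ be the posterior probability of noninvestment. Let $z$ be an investor's gross payoff given the signal and first offer. If $\ell=0$, then $z=0$. Otherwise, by Lemma 4, $z=\delta^n\gamma$ for some $n$ with $1/M_{n+1}\le\ell\le1/M_n$. (If $\ell=1$, this holds with $n=0$.) A noninvestor has $\mathbb E[z\mid c]\le c\le\bar c$. Averaging over noninvestors gives
$$\mathbb E[\ell(z-\bar c)]\le0.\tag{10}$$

Let $k$ be the first index with $\delta^k\gamma\le\bar c$. Where $z\le\bar c$ we have $\ell\le1/M_k$, so these realizations contribute at least $-\bar c/M_k$ to (10). Where $z\ge\bar c+\varepsilon$, we have $k-n\ge\varepsilon/((1-\delta)\gamma)$, and (7) gives $\ell\ge(H/\gamma)^{k-n-1}/M_k$. Therefore
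$$\Pr(z\ge\bar c+\varepsilon)\le\frac{\bar c}\varepsilon\Big(\frac\gamma H\Big)^{\frac\varepsilon{(1-\delta)\gamma}-1}.$$
This tends to zero uniformly over profiles and equilibria. Since
$$u_B\le\bar c+\varepsilon-\mathbb E[c]+\gamma\Pr(z\ge\bar c+\varepsilon),$$
the claim follows. ∎

### Proof of Proposition 3

Let $x$ be the probability of investment. As shown in Section 4, each noninvestor loses at least $(1-c/\gamma)H$ relative to the first best. Hence
$$W^*-u_B-u_S\ge(1-x)(1-\bar c/\gamma)H.\tag{11}$$

**Part (i).** If $\delta\ge\bar c/\gamma$, then (6) and (11) give $u_B\le W^*-L_\delta$. Every attainable pair is therefore weakly dominated by a point of the stated segment.

Conversely, fix $\beta\in[0,1]$ and a small $\varepsilon>0$, and let $A:=\{c>\bar c-\varepsilon\}$. Give each other type a contract with $\tau=0$ and a price in $[L_\delta,H-c-\varepsilon]$. This interval is nonempty because $c+\varepsilon\le\delta\gamma$. Choose the price from a finite grid, within $2\varepsilon$ of $(1-\beta)L_\delta+\beta(H-c)$. Proposition 2 applies. As $\varepsilon,\zeta\to0$, total surplus tends to $W^*$ and $u_S$ tends to $(1-\beta)L_\delta+\beta W^*$.

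**Part (ii).** Let $B$ be the event that the first offer is below $L_\delta$, and let $x_s$ be the posterior probability of investment. Guarantee (6) holds signal by signal. A first offer $p\in(L,L_\delta)$ earns at most $x_sp+\delta(1-x_s)L$, so it is made only if $x_s=0$. The offer $L$ earns at most $L$, so it is made only if $x_s\le L/H$. Thus
$$\Pr(B\text{ and investment})\le(L/\gamma)(1-x).$$

An investor's gross payoff is at most $\gamma$ on $B$ and at most $\delta\gamma$ off $B$. If type $c$ invests, it follows that $(c-\delta\gamma)^+\le(1-\delta)\gamma\Pr(B\mid c)$. For noninvestors, use $(c-\delta\gamma)^+\le(1-\delta)\gamma$. Adding the two groups,
$$\mathbb E[(c-\delta\gamma)^+]\le(1-\delta)(L+\gamma)(1-x)=(1-\delta)H(1-x).$$
Combine this with (11). ∎

### Proof of Theorem 3

Let $\ell_i$ be the probability that type $i$ does not invest, and let $\ell_s:=\sum_i\Pr(i\mid s)\ell_i$. Since $S_i>L$, Theorem 1 implies $\ell_i\to0$. Pass to a subsequence on which $-(1-\delta)\log\ell_i\to b_i\in[0,\infty]$ for each $i$. Then
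$$-(1-\delta)\log\ell_s\ \to\ a_s:=\min\{b_i:\pi_s(i)>0\}.$$

**Prices.** Fix $s$ and write $h=h_s$. For $\delta$ near $1$, the posterior mass of $h$ exceeds some fixed $\kappa\in(0,1)$, and $\ell_s<\kappa$. By (M) and (4), every equilibrium first offer is at least $P(\kappa)-(1-\delta)\gamma$. By Lemma 2, the remaining mass falls below $\kappa$ within $K$ periods, where $K$ does not depend on $\delta$. So the first offer is at most $P(\kappa)+K(1-\delta)\gamma$. It suffices to find the limit of $P(\kappa)$.

Equations (2) and (3) on $[0,\kappa]$ involve only the valuations $L$ and $h$, so Lemma 4 applies there. If $\ell_s=0$, then $P(\kappa)=h=\Phi(\infty,h)$. Otherwise $P(\kappa)=h-\delta^{n+1}(h-L)$, where $M_n\le\kappa/\ell_s<M_{n+1}$. Along any subsequence with $n(1-\delta)\to\xi\in[0,\infty]$, the formula for $d_n$ and (7) give
$$a_s=\xi\log\frac h{h-L}+\frac{\xi^2}2.$$
Hence $P(\kappa)\to h-(h-L)e^{-\xi}=\Phi(a_s,h)$.

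**Incentives.** If $\pi_s(i)>0$, valuation $H_i$ has posterior mass bounded away from zero. By Lemma 2 its expected trading date is bounded. By (4), its gross payoff after $s$ therefore tends to $H_i-\Phi(a_s,h_s)$. Type $i$ invests with positive probability, so
$$\sum_s\pi_s(i)\Phi(a_s,h_s)\le S_i\qquad\text{for every }i.\tag{12}$$
If $b_i<\infty$, he also stays at $L$ with positive probability, and (12) binds. Taking the type that attains the minimum in the definition of $a_s$, we obtain:

**(B)** If $a_s<\infty$, some type $i$ with $\pi_s(i)>0$ has (12) binding and $a_{s'}\le a_s$ whenever $\pi_{s'}(i)>0$.

**Uniqueness.** The levels from the ascending procedure also satisfy (12) and (B). Suppose two different vectors $a$ and $a'$ satisfy both. Among the signals where they differ, choose $s$ to minimize $\min\{a_s,a'_s\}$, and say $a_s<a'_s$. Take the type $i$ given by (B) for $a$ and $s$. Every signal $s'$ that he generates has $a_{s'}\le a_s$, so $a'_{s'}\ge a_{s'}$ by the choice of $s$. This inequality is strict at $s$. Hence $a'$ violates (12) for $i$, a contradiction. All subsequences therefore have the stated limit prices. ∎
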